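# Beyond the LiRA Power Law: Recovering the Training Set of a Confident Logistic Head from a Known Gaussian Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

The success of the likelihood ratio attack (LiRA) against fine-tuned heads falls as a power of the number $S$ of examples per class. We prove that this can happen while the head gives away its entire training set. We use the usual evaluation protocol, in which the training set is a random half of a pool, and let the attacker read the pool and the weights.

For every binary linear head on $d$ features, however it is trained, LiRA has average advantage $O(\sqrt{d\log S/S})$. We then consider a logistic head trained to convergence with weight decay $\lambda$ on two isotropic Gaussian classes with sufficiently large separation $\Delta$. Its logits have spread of order $L=\ln(1/\lambda)/\Delta$. Up to logarithmic factors, a polynomial-time attack that reads $L$ bits per number recovers every membership once $dL\ge S$, if $\Delta$ is polylogarithmic. At this precision, and for $d$ and $L$ above a polylogarithmic bound, the best advantage of any attacker is $\min\{1,dL/S\}$ up to logarithmic factors.

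## 1 Introduction

Tobaben et al. (2025) found that the vulnerability of fine-tuned classifiers to membership inference attacks (MIAs) follows a power law in the number $S$ of examples per class. They derived the exponent $1/2$ for a classifier built from class means, and extrapolated their measurements to estimate how much data gives protection. They left open whether stronger attacks exist for heads trained with cross-entropy, and how the separability of the classes affects vulnerability.

Behind both questions is a more basic one: does a falling LiRA curve show that the model protects its training data? We prove that it need not. LiRA obeys a power-law upper bound against every binary linear head. For a converged logistic head on well-separated Gaussian classes, an attacker who knows the candidate pool can instead achieve

$$
\mathrm{TPR}-\mathrm{FPR}\approx\min\Big\{1,\frac{dL}{S}\Big\}, \tag{1}
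$$

where $d$ is the feature dimension and $L$ is the spread of the logits. Corollary 7 gives the conditions under which (1) is also the best possible.

The cause is the exponential tail of the loss. A converged head is a weighted sum of its training examples, and an example with logit $t$ has weight about $e^{-t}$. Examples with different logits are therefore stored in different digits of the weights. An attacker can decode about $d$ examples from the leading digits, subtract them, and continue with the next digits. A class mean weights all examples equally, so it does not show this effect.

**Related work.** Sablayrolles et al. (2019) showed that the loss suffices for optimal inference under a posterior sampling model. Dorseuil et al. (2026) relate black-box vulnerability of linear models to leverage. Jälkö et al. (2026) study how a shared pool biases LiRA's variance estimates. Carlini et al. (2022b) observed that removing exposed records and retraining exposes others, and Du et al. (2026) use inferred memberships to improve later inferences empirically.

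Attacks based on the stationarity condition of training are well established. Balle et al. (2022) and Suri et al. (2024) assume that all other training records are known, and Bai et al. (2025) found that the latter attack departs from the power law. Haim et al. (2022) reconstruct examples on the margin, and Smorodinsky et al. (2024) prove membership guarantees for nearly orthogonal data. Linear reconstruction attacks (Dinur and Nissim, 2003; Kasiviswanathan et al., 2013) use about as many released numbers as there are records. Lattice reduction can use fewer numbers, but its guarantees require of order $S^2$ released bits (Lagarias and Odlyzko, 1985; Joux and Węgrzycki, 2026). Our attack knows no membership in advance, allows polylogarithmic $d$, and can succeed with $O(S\log^{3/2}S)$ released bits.

The decoder combines iterative hard thresholding (Blumensath and Davies, 2009) with successive decoding under exponentially decreasing powers (Joseph and Barron, 2014). The computational bound iterates the lossy-matrix argument of Goldwasser et al. (2010) and Micciancio and Peikert (2013). Vafa and Vaikuntanathan (2025) derive related hardness results for Gaussian number partitioning.

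**List of contributions.**

1. *A power law for LiRA on every binary linear head.* The upper bound holds for all features and all training algorithms (Section 3.2).
2. *An efficient attack that recovers the whole training set.* In the Gaussian model with a known pool, it works for arbitrarily large $S/d$ if the weight decay is small enough. The number of released bits can be optimal up to logarithmic factors (Sections 3.3 and 3.4).
3. *Matching bounds for all attackers.* At the precision used by the attack, we prove (1) unconditionally. Under the learning with errors (LWE) assumption, we also bound efficient attackers at much higher precision (Section 3.5).

## 2 Background

**Notation.** The standard normal density and distribution function are $\phi$ and $\Phi$. We write $[x]_b=2^{-b}\lfloor2^bx\rfloor$, coordinatewise. The pool has $N=4S$ examples, and asymptotic statements refer to $N\to\infty$. A quantity is *negligible* if it is $N^{-\omega(1)}$, and poly denotes $N^{O(1)}$. The letter $c$ denotes a positive absolute constant that may change between occurrences.

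**Membership inference.** The pool contains $2S$ examples of each of two classes. Independent fair bits $s_1,\dots,s_N$ select the training set, so there are $S$ members per class on average. An attacker outputs a set of suspected members. Its TPR and FPR are the expected numbers of members and non-members in that set, each divided by $N/2$. Its *advantage* is $\mathrm{TPR}-\mathrm{FPR}$.

**LiRA** (Carlini et al., 2022a) uses shadow models to fit two normal distributions to each example's logit, and thresholds their likelihood ratio. Its decision is a quadratic inequality in that logit. More generally, a *threshold attack* decides on each example by comparing its logit with at most two thresholds. The thresholds and decision rule may depend on the example, the pool and independent randomness, such as shadow models.

**LWE** (Regev, 2009) is used only where stated. We assume the following for each constant $\gamma\in(0,1)$. In dimension $\nu$, with $q=2^{\lceil\nu^{1-\gamma}\rceil}$, there is an efficiently samplable noise distribution on the integers in $[-\nu,\nu]$ such that polynomial-size circuits cannot distinguish $(B,u^\top B+e^\top\bmod q)$ from uniform with non-negligible advantage. Here $B$ and $u$ are uniform, $B$ has polynomially many columns, and $e$ has independent noise entries. This follows from worst-case hardness of lattice problems with subexponential approximation factors against non-uniform quantum algorithms (Peikert et al., 2017).

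## 3 Theoretical analysis

### 3.1 Preliminaries

Multiply each feature vector by its label $\pm1$, and call the result $z_i\in\mathbb R^d$. A linear head $\theta$ gives example $i$ the logit $t_i=\langle\theta,z_i\rangle$.

In the *Gaussian model*, the $z_i$ are independent $\mathcal N(m,I_d)$ vectors, and $\theta$ minimizes

$$
F(\theta)=\sum_i s_i\ln(1+e^{-t_i})+\frac{N\lambda}{2}\|\theta\|^2 .
$$

With residuals $r_i=1/(1+e^{t_i})$, the stationarity condition is

$$
N\lambda\,\theta=\sum_i s_ir_iz_i. \tag{2}
$$

The attacker knows $m$ and $\lambda$, and sees $[\theta]_b,[z_1]_b,\dots,[z_N]_b$. Put

$$
\Delta=\|m\|,\qquad \Lambda=\ln(1/\lambda),\qquad L=\Lambda/\Delta,\qquad \ell=\ln(eN/d).
$$

For a sufficiently large absolute constant $K$, all results about the Gaussian model assume

$$
\ln^3N\le d\le S,\qquad \Delta\ge K\sqrt{\ell},\qquad L\ge K,\qquad \Lambda\le N^2. \tag{3}
$$

The condition on $\Delta$ makes the pool linearly separable. The attack will need precision

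$$
b_0=K\big(\Lambda+L\sqrt{\ln N}+\ln N\big).
$$

### 3.2 A power law for LiRA on every linear head

The first result is a Vapnik–Chervonenkis counting argument. It does not use the Gaussian model.

**Theorem 1 (LiRA power law).** *Let $d\le S$ and $D=(d/S)\ln(16eS/d)$. For every pool, every algorithm that outputs a head in $\mathbb R^d$, and every threshold attack,*

$$
\mathrm{TPR}-\mathrm{FPR}\le\sqrt{2D\cdot\mathrm{FPR}}+D .
$$

*Proof.* See Appendix A.2. ∎

The bound holds even if the training algorithm deliberately writes the membership vector into the digits of its weights.

### 3.3 The peeling attack

The attack starts from the guess $s_i^0=\mathbf 1\{t_i>0\}$ that every correctly classified example is a member. By (2),

$$
\sum_i s_i^0r_iz_i-N\lambda\theta=\sum_i v_iz_i,\qquad v_i=r_i(s_i^0-s_i). \tag{4}
$$

The attacker can compute the left side. Each $v_i$ is either zero or the known number $w_i=(2s_i^0-1)r_i$.

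About half of the entries of $v$ are nonzero, so $v$ is far too dense for ordinary sparse recovery. The next lemma only requires sparsity within each *band* $(2^{-j-1},2^{-j}]$.

**Lemma 2 (Peeling).** *Suppose that $\big|\|Ax\|^2-\|x\|^2\big|\le\|x\|^2/50$ for all $100k$-sparse $x$. Let $0<|w_i|\le1$ and $v_i\in\{0,w_i\}$, and suppose that each band contains at most $k$ of the numbers $|v_i|$. Let $y=Av+e$, where $\|e\|\le\sqrt k\,2^{-J}/2$.*

*Start from $\hat v^0=0$. For $j=1,\dots,J$, compute*

$$
x=\hat v^{j-1}+A^\top(y-A\hat v^{j-1}).
$$

*If $|w_i|>2^{-j}$, let $\hat v^j_i$ be the point of $\{0,w_i\}$ nearest to $x_i$. Otherwise let $\hat v^j_i=0$. Then $\hat v_i^J=v_i$ whenever $|w_i|>7\sqrt k\,2^{-J}$.*

*Proof.* See Appendix A.3. ∎

The initial guess matters. The members' logits depend on training and can cluster at the margin. In (4), the correctly classified members cancel. Apart from a few training errors, only non-members remain, and they are independent of $\theta$.

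### 3.4 Vulnerability of the converged head

Given $\theta$, a non-member's logit has standard deviation $\|\theta\|$. This is of order $L$.

**Lemma 3 (Logit spread).** *In the Gaussian model under (3), except with negligible probability,*

$$
L/4\le\|\theta\|\le3L\qquad\text{and}\qquad\sum_is_ir_i\le3N\lambda L^2 .
$$

*Proof.* See Appendix A.4. ∎

**Theorem 4 (Exact recovery).** *In the Gaussian model under (3), suppose that $L\ge K\ell N/d$ and $b\ge b_0$. Then an attack running in time polynomial in $N$ and $b$ recovers all of $s_1,\dots,s_N$ with probability $1-O(1/S)$.*

**Theorem 5 (Partial recovery).** *In the Gaussian model under (3), suppose that $\ln^3N\le L\le K\ell N/d$ and $b\ge b_0$. Then an attack running in time polynomial in $N$ and $b$ has negligible FPR and*

$$
\mathrm{TPR}\ge c\,\frac{dL}{S\ln^{3/2}S}.
$$

*Proofs.* See Appendix A.5. ∎

Take $\Delta=K\sqrt\ell$, $L=K\ell N/d$ and $b=\lceil b_0\rceil$ in Theorem 4. The released head then has $O(S\log^{3/2}S)$ bits, while any method of recovering $N$ independent bits needs $\Omega(S)$. Two cases show the contrast with Theorem 1.

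- If $S=Md$ for a constant $M$, then $\Delta$ and $\lambda$ are constants and $b=O(\log S)$. The attack recovers everything, while LiRA has advantage $O(\sqrt{\log(2M)/M})$.
- If $d$ is polylogarithmic, the attack again recovers everything, while LiRA has advantage at most $S^{-1/2}$ times a polylogarithmic factor.

### 3.5 Optimality

**Theorem 6 (Upper bounds).** *In the Gaussian model under (3), suppose that $L\ge\ln^3N$ and $b\ge1$.*

*(a) Every attacker has advantage $O\big(d(L+b)/S\big)$.*

*(b) Under LWE, for each fixed $\varepsilon\in(0,1)$, every polynomial-size attacker has advantage*

$$
O\Big(\frac{dL+N^{\varepsilon}\sqrt{bd}}{S}\Big).
$$

*Proof.* See Appendices A.6 and A.7. ∎

Counting the possible outputs would give only the square root of the bound in (a). The proof shows instead that a sufficiently large group of examples hides every target whose residual is much smaller than theirs.

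**Corollary 7 (Vulnerability law).** *In the Gaussian model under (3), suppose that $L\ge\ln^3N$ and $b\ge b_0$.*

*(a) If $\Delta$ and $b/b_0$ are at most polylogarithmic, the best advantage of any attacker is $\min\{1,dL/S\}$ up to polylogarithmic factors.*

*(b) Under LWE, if $bd\le(dL)^2/N^{2\varepsilon}$ for a fixed $\varepsilon\in(0,1)$, the best advantage of polynomial-size attackers is $\min\{1,dL/S\}$ up to a factor $O(\ln^{3/2}S)$.*

*Proof.* The lower bounds are Theorems 4 and 5. The upper bounds are Theorem 6, since $b/L$ is polylogarithmic in (a) and $N^\varepsilon\sqrt{bd}\le dL$ in (b). ∎

## 4 Discussion

A falling LiRA curve cannot by itself show that a binary linear head is safe against an attacker who holds the pool. For confident heads in our model, protection begins near $S=dL$ rather than $S=d$. Beyond that point, and for as long as (3) holds, the optimal advantage falls with exponent $1$. About $dL$ members, up to logarithmic factors, remain identifiable with essentially no false positives.

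These results are consistent with the theorem of Tobaben et al. (2025), which concerns a single score of a class mean whose other training examples are fresh draws.

**Broader Impact.** The attack could be misused against models trained on a subset of a known database. It also points to a simple precaution. If each weight is stored in $O(\log S)$ bits, the proof of Theorem 1 bounds the average advantage of every attacker by $O(\sqrt{d\log S/S})$.

**Limitations.** The attacker needs the weights and a pool containing the whole training set. The head must be converged to the stated precision. Full recovery requires $\ln(1/\lambda)$ to grow slightly faster than $S/d$, so the weight decay is very small when $S\gg d$. Theorems 4–6 concern two separated isotropic Gaussian classes, and their bounds match only up to logarithmic factors. We have not optimized constants or run experiments. In particular, we do not claim that the attack succeeds on the heads of Tobaben et al., which were trained with Adam for a limited number of epochs.

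## References

- Y. Bai, G. Pradhan, M. Tobaben, A. Honkela. Empirical comparison of membership inference attacks in deep transfer learning. *TMLR*, 2025.
- B. Balle, G. Cherubin, J. Hayes. Reconstructing training data with informed adversaries. *IEEE S&P*, 2022.
- T. Blumensath, M. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, 2009.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.
- N. Carlini et al. Membership inference attacks from first principles. *IEEE S&P*, 2022a.
- N. Carlini et al. The privacy onion effect: memorization is relative. *NeurIPS*, 2022b.
- I. Dinur, K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.
- V. Dorseuil, J. Atif, O. Cappé. Assessing per-sample membership inference vulnerability without retraining. arXiv:2602.15919, 2026.
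- Y. Du et al. Cascading and proxy membership inference attacks. *NDSS*, 2026.
- S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
- S. Goldwasser, Y. Kalai, C. Peikert, V. Vaikuntanathan. Robustness of the learning with errors assumption. *ICS*, 2010.
- N. Haim et al. Reconstructing training data from trained neural networks. *NeurIPS*, 2022.
- J. Jälkö, G. Pradhan, O. Räisä, A. Honkela. On reliability of membership inference vulnerability evaluation. arXiv:2605.25819, 2026.
- A. Joseph, A. Barron. Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Trans. Inf. Theory*, 2014.
- A. Joux, K. Węgrzycki. Improving Lagarias–Odlyzko algorithm for average-case subset sum: modular arithmetic approach. *STACS*, 2026.
- S. Kasiviswanathan, M. Rudelson, A. Smith. The power of linear reconstruction attacks. *SODA*, 2013.
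- J. Lagarias, A. Odlyzko. Solving low-density subset sum problems. *JACM*, 1985.
- D. Micciancio, C. Peikert. Hardness of SIS and LWE with small parameters. *CRYPTO*, 2013.
- C. Peikert, O. Regev, N. Stephens-Davidowitz. Pseudorandomness of Ring-LWE for any ring and modulus. *STOC*, 2017.
- O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 2009.
- A. Sablayrolles et al. White-box vs black-box: Bayes optimal strategies for membership inference. *ICML*, 2019.
- G. Smorodinsky, G. Vardi, I. Safran. Provable privacy attacks on trained shallow neural networks. Preprint, 2024.
- A. Suri, X. Zhang, D. Evans. Do parameters reveal more than loss for membership inference? *TMLR*, 2024.
- M. Tobaben, H. Ito, J. Jälkö, Y. He, A. Honkela. Impact of dataset properties on membership inference vulnerability of deep transfer learning. *NeurIPS*, 2025. arXiv:2402.06674.
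- N. Vafa, V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. *STOC*, 2025.

# Supplementary Material

## A Details of Section 3

### A.1 Standard facts

Let $Z$ have columns $z_i$, let $P$ give orthonormal coordinates on $m^\perp$, and put $A=PZ/\sqrt{d-1}$. Set $\eta_i=\langle z_i-m,m\rangle/\Delta$. Let $k=\lfloor c_0d/\ell\rfloor$ for a small absolute constant $c_0$, fixed before $K$. Then $k\ge c\ln^2N$, and $k\ln(eN/k)/d$ can be made arbitrarily small by the choice of $c_0$.

The following hold except with negligible probability.

**(F1)** $\big|\|Ax\|^2-\|x\|^2\big|\le\|x\|^2/100$ for all $100k$-sparse $x$. This is the restricted isometry theorem for Gaussian matrices (Foucart and Rauhut, 2013, Theorem 9.2).

**(F2)** Any $k$ entries of $\eta$ have Euclidean norm at most $\sqrt d/6$. All $\|z_i\|\le\Delta+2\sqrt d$. There are at least $N/4$ members, and their mean has norm at most $2\Delta$. These follow from chi-squared and binomial tail bounds and union bounds.

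**(F3)** Every slab or halfspace of $\mathcal N(m,I_d)$-mass $p$ contains at least $Np/4-O(d\ln N)$ members. This follows from the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1), applied to the pairs $(z_i,s_i)$.

### A.2 Proof of Theorem 1

Condition on the pool and the attacker's randomness. The set $B$ of suspected members is determined by the position of $\theta$ relative to $2N$ fixed affine hyperplanes. The number of possible sets is therefore at most

$$
M=\sum_{j\le d}2^j\binom{2N}{j}\le(4eN/d)^d .
$$

Put $X_B=\sum_{i\in B}(2s_i-1)$. For each fixed set $B$ and $a>0$, we have $\mathbb E\exp(aX_B-a^2|B|/2)\le1$. Summing over the possible sets and applying Jensen's inequality shows that the chosen set satisfies

$$
a\,\mathbb EX_B-\tfrac{a^2}{2}\,\mathbb E|B|\le\ln M .
$$

Optimizing $a$ gives $\mathbb EX_B\le\sqrt{2\ln M\cdot\mathbb E|B|}$. If $x=\mathrm{TPR}-\mathrm{FPR}$ is positive, this implies $x^2\le D(x+2\,\mathrm{FPR})$. Hence $x\le D+\sqrt{2D\cdot\mathrm{FPR}}$. ∎

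### A.3 Proof of Lemma 2

Let $v^j$ be the restriction of $v$ to the indices with $|w_i|>2^{-j}$. We prove by induction that

$$
\|\hat v^j-v^j\|\le7\sqrt k\,2^{-j}. \tag{A1}
$$

Both vectors vanish for $j=0$. For the induction step, put $\rho=2^{-j}$.

The vector $\hat v^{j-1}-v^{j-1}$ has norm at most $14\sqrt k\rho$, and its nonzero entries exceed $2\rho$ in absolute value. It therefore has at most $49k$ of them. It follows that $h=\hat v^{j-1}-v^j$ is $50k$-sparse, with $\|h\|\le16\sqrt k\rho$.

Apply the isometry bound to each remaining band. The vector $e'=y-Av^j$ then satisfies

$$
\|e'\|\le1.01\sqrt k\,(\rho+\rho/2+\cdots)+\|e\|\le3\sqrt k\rho .
$$

We have $x-v^j=(I-A^\top A)h+A^\top e'$. For every set $B$ of at most $50k$ indices, the isometry bound on $B\cup\operatorname{supp}h$ gives

$$
\|(x-v^j)_B\|\le\|h\|/50+1.01\|e'\|\le3.5\sqrt k\rho .
$$

A wrongly rounded index has $|x_i-v_i^j|\ge|w_i|/2>\rho/2$. There cannot be $50k$ such indices, since $\sqrt{50}/2>3.5$. We may thus take $B$ to be the set of all of them, which gives $\|\hat v^j-v^j\|=\|w_B\|\le7\sqrt k\rho$.

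This proves (A1). At $j=J$, it excludes an error at any index with $|w_i|>7\sqrt k\,2^{-J}$. ∎

### A.4 Proof of Lemma 3

Assume (F1) and (F2). We first show that $\|Za\|\ge\Delta/2$ for every probability vector $a$.

Sort $a$ in decreasing order and split it into blocks $a^0,a^1,\dots$ of size $k$. Then $\sum_{j\ge1}\|a^j\|\le1/\sqrt k\le\Delta/\sqrt d$, where the last inequality uses (3). If $\|Za\|<\Delta/2$, then (F1) gives

$$
0.99\|a^0\|\le\frac{\Delta}{2\sqrt{d-1}}+\frac{1.01}{\sqrt k},
\qquad\text{so}\qquad
\sum_{j\ge0}\|a^j\|\le\frac{3\Delta}{\sqrt d}.
$$

By (F2), $|\langle\eta,a\rangle|\le\Delta/2$. The component of $Za$ along $m$ is then $\Delta+\langle\eta,a\rangle\ge\Delta/2$, a contradiction.

By separation, some unit vector $u$ has $\langle u,z_i\rangle\ge\Delta/2$ for all $i$. All logits of $2Lu$ are at least $\Lambda$, so

$$
F(\theta)\le F(2Lu)\le N\lambda(1+2L^2)\le3N\lambda L^2 .
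$$

This gives $\|\theta\|\le3L$. It also bounds the residuals, because $r_i\le\ln(1+e^{-t_i})$.

Finally, Jensen's inequality and (F2) give $F(\theta)\ge(N/8)e^{-2\Delta\|\theta\|}$. Hence $2\Delta\|\theta\|\ge\Lambda-\ln(24L^2)\ge\Lambda/2$. ∎

### A.5 Proofs of Theorems 4 and 5

Assume (F1)–(F3) and the conclusions of Lemma 3, and put $\sigma=\|\theta\|$. Given $s$ and the members' features, the non-members' logits are independent $\mathcal N(\langle\theta,m\rangle,\sigma^2)$ variables.

**Decoding to a given depth.** The attacker applies $P/\sqrt{d-1}$ to (4), using the rounded data to compute the logits, $s^0$ and $w$. All quantities are polynomially bounded. For $b\ge b_0$, rounding therefore changes each logit by at most $0.1$, keeps the isometry constant below $1/50$, and adds an error of norm at most $\mathrm{poly}\cdot2^{-b}$ to the equation.

Fix a depth $T$, which may depend on $\theta$, with $0\le T\le3L(\Delta+2\sqrt{\ln N})+1$. Suppose that

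$$
\text{every interval of length }2\text{ below }T+4\ln N\text{ has }\mathcal N(\langle\theta,m\rangle,\sigma^2)\text{-mass at most }\frac{k}{12N}. \tag{A2}
$$

Move the terms with computed logit above $T+3\ln N$ from $v$ into the error. Their total norm is $O(e^{-T}/N^2)$. The remaining nonzero entries of $v$ are of two kinds.

- *Members with nonpositive computed logit.* Each has $r_i\ge0.4$, so there are at most $7.5N\lambda L^2$ of them. This is at most $k/2$ under either theorem's hypothesis on $L$, since $\lambda\le e^{-L}$.
- *Non-members with positive computed logit.* Those in any one band have true logits in a fixed interval of length $2$. By (A2) and the Chernoff bound, there are more than $k/2$ of them with probability at most $2^{-k/2}$.

There are polynomially many bands. Thus the band condition of Lemma 2 holds except with negligible probability.

Let $J$ be the least integer with $7\sqrt k\,2^{-J}<e^{-T}/3$. Lemma 2 then tolerates an error of norm $e^{-T}/84$, which exceeds ours because $b\ge b_0$. It determines $s_i$ for every example with computed logit at most $T$. The number of rounds is $O(T+\ln N)$.

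**Theorem 4.** Take $T=3L(\Delta+2\sqrt{\ln N})+1$. Every interval of length $2$ has mass at most $1/\sigma\le4/L$, so (A2) holds for large $K$. With probability $1-O(1/N)$, no non-member has computed logit above $T$. The attacker decodes up to $T$ and declares all remaining examples members.

**Theorem 5.** Let $\kappa\ge1$ be minimal with $N\phi(\kappa)\le kL/200$. The hypotheses imply $\phi(\kappa)\ge ckL/N$ and $\kappa=O(\sqrt{\ln N})$. Take $T=\langle\theta,m\rangle-\kappa\sigma$, computed to within $0.1$.

Since $\kappa\ln N/\sigma\to0$, the logit density below $T+4\ln N$ is at most $2\phi(\kappa)/\sigma\le8\phi(\kappa)/L$. This gives (A2).

The halfspace $\{z:\langle\theta,z\rangle\le T-1\}$ has mass $p\ge c\phi(\kappa)/\kappa$. Therefore

$$
Np\ge\frac{c\,dL}{\ln^{3/2}N}=\omega(d\ln N).
$$

By (F3), it contains at least $Np/8$ members. All members have logit at least $\Lambda-O(\ln N)$ by Lemma 3, so $T>0$. Also $T\le3L\Delta$, so $T$ is an admissible depth.

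The attacker reports exactly the decoded members with computed logit at most $T$. Outside an event of negligible probability, it reports at least $Np/8$ members and no non-members. ∎

### A.6 Small shifts of a subset sum

From now on, let $\tau=\lceil\ln^2N\rceil$ and $\delta=2^{-\tau}$. Every fixed positive power of $\delta$ is negligible. The following lemma is needed only for Theorem 6(b).

**Lemma A1 (Lossy matrices).** *Assume LWE and fix $\varepsilon\in(0,1)$. Let $M$ have $R$ rows, $n$ columns and independent entries. Suppose that row $j$ consists of uniform $\beta_j$-bit integers, where $\sum_j\beta_j\le n^{2-\varepsilon}$. Then $M$ is computationally indistinguishable from a random matrix $M'$ that always satisfies*

$$
\log\big|\{M's:s\in\{0,1\}^n\}\big|=O\big((R+n^{1-\varepsilon/4})\log n\big).
$$

*Proof.* Put $\gamma=\varepsilon/4$ and $\beta(\nu)=\lceil\nu^{1-\gamma}\rceil$. We first describe one step with parameter $\nu$.

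Split every entry into digits in base $q=2^{\beta(\nu)}$. Pad each incomplete leading digit with random high bits. This gives a uniform matrix over $\mathbb Z_q$ with some number $R'$ of rows. Replace it by $UB+E\bmod q$, where $U$ and $B\in\{0,\dots,q-1\}^{\nu\times n}$ are uniform and $E$ is LWE noise. Then discard the padding and reassemble the digits. A hybrid argument over the rows shows that this change is undetectable.

The subset sum of each digit row is determined by its residue modulo $q$ and a carry with at most $n$ values. The residues are determined by the integer vectors $Bs$ and $Es$. Thus the number of subset sums of the new matrix is at most $\big(n(2\nu n+1)\big)^{R'}$ times that of $B$.

Start with the least power of two $\nu\ge n^{1-\gamma}$. Since $\nu\beta(\nu)\ge n^{2-\varepsilon}$, we have $R'\le R+\nu$. Next apply the same step to $B$, with parameter $\nu/2$. This creates at most $2\nu$ digit rows, because $\beta(\nu)\le2\beta(\nu/2)$. Continue until the parameter is at most $n^{1/3}$.

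The last matrix has $2^{O(n^{2/3})}$ subset sums, and the numbers of digit rows sum to $O(R+n^{1-\gamma})$. There are $O(\log n)$ steps, each in dimension at least $n^{1/3}/2$, so the combined change is undetectable. ∎

**Remark A2.** Taking $R=1$ shows, under LWE, that random subset sum with $n$ weights of $\beta$ bits is hard for $2n\le\beta\le n^{2-\varepsilon}$. Indeed, the planted solution is unique except with probability $2^{-n}$, but it cannot be recovered from a lossy instance. The exponent $2$ matches the algorithm of Lagarias and Odlyzko (1985).

**Lemma A3 (Small shifts).** *Let $\ln^3N\le n\le N$ and $d\le n/\ln^2N$. Suppose that $s\in\{0,1\}^n$ cannot be guessed from side information $\zeta$ with probability above $2^{-n/2}$. Let $M$ be an independent uniform $d\times n$ matrix of $\beta$-bit integers. Let $v=v(\zeta)\in\mathbb Z^d$ satisfy $\|v\|_\infty\le2^{\beta-\tau}$. Consider*

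$$
(\zeta,M,Ms)\qquad\text{and}\qquad(\zeta,M,Ms+v).
$$

*(a) If $d\beta\le n/8$, their total variation distance is negligible.*

*(b) Under LWE, if $n\ge N^\varepsilon$ and $d\beta\le n^{2-\varepsilon}$, they are indistinguishable by polynomial-size circuits, even if the circuit depends arbitrarily on $\zeta$.*

*Proof.* Expand $v$ in binary and use a hybrid argument. It suffices to treat a shift by $2^h$ in one coordinate, with $h\le\beta-\tau$.

Write the corresponding row of $M$ as $a^{\rm lo}+2^h\mu+2^{h+\tau}a^{\rm hi}$, where $\mu$ has independent uniform $\tau$-bit entries. Let $M^-$ consist of $a^{\rm lo}$, $a^{\rm hi}$ and the other rows of $M$.

In case (a), $M^-$ has at most $2^{d\beta}n^{d+1}\le2^{n/4}$ subset sums. In case (b), Lemma A1 lets us replace it by an independent matrix with at most $2^{n/4}$ subset sums. To justify this replacement, fix $(\zeta,s,\mu)$, so that the distinguisher is a polynomial-size circuit in $M^-$.

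Reveal $M^-s$. Given $(\zeta,M^-,M^-s)$, let $\pi$ be the largest probability of any value of $s$. Then $\mathbb E\pi\le2^{-n/4}$, and $\mu$ remains uniform and independent of $s$.

Let $p_\mu$ be the conditional mass function of $\langle\mu,s\rangle$. For a conditionally independent copy $s'$, put $X=\langle\mu,s-s'\rangle$. Then

$$
\mathbb E_\mu\sum_x\big(p_\mu(x)-p_\mu(x-1)\big)^2=2\Pr[X=0]-\Pr[X=1]-\Pr[X=-1].
$$

If $s$ and $s'$ differ in at least two positions, the mass function of $X$ is a convolution with a triangular mass function of slope $\delta^2$. It is therefore $\delta^2$-Lipschitz. The other pairs have probability at most $(n+1)\pi$. The display is thus at most $2\delta^2+2(n+1)\pi$.

The sum has at most $n/\delta$ nonzero terms. By Cauchy–Schwarz and Jensen's inequality, the expected total variation distance between $p_\mu$ and its unit shift is at most

$$
\sqrt{n\delta+n(n+1)2^{-n/4}/\delta},
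$$

which is negligible. ∎

### A.7 Proof of Theorem 6

For a large absolute constant $K'$, set

$$
n=\lceil K'd(L+b)\rceil\ \text{ in (a)},\qquad
n=\lceil K'dL+N^\varepsilon\sqrt{bd}\,\rceil\ \text{ in (b)}.
$$

We may assume $n\le N/200$, since otherwise the claim is trivial. We show that the advantage on any one target $z_*$ is at most $32n/N$ plus a negligible term. Averaging over targets then proves the theorem.

In this proof, $Z$ and $s$ refer to the other $N-1$ examples. Let $\theta_a=\theta_a(Z,s)$ be the head when the target's membership bit is $a$. Write

$$
g(\theta,z)=\frac{z}{1+e^{\langle\theta,z\rangle}} .
$$

**Step 1: a group that hides the target.** Let $Z^\circ=[Z]_\tau$, and let $Q$ be the grid cube of side $\delta$ containing $Z$. Call $(s,Q)$ *regular* if some point of $Q$ satisfies (F2), (F3) and the conclusions of Lemma 3 for $\theta_0$. Their proofs are unaffected by omitting one example, so regularity fails with negligible probability.

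At such a point, every member's residual is at most $\lambda\cdot\mathrm{poly}$. Hence the map

$$
(\theta,Z)\mapsto\theta-\frac1{N\lambda}\sum_is_ig(\theta,z_i)
$$

has polynomially bounded first and second derivatives on a neighbourhood of inverse-polynomial radius. Its derivative in $\theta$ is symmetric and at least the identity. By the implicit function theorem, $\theta_0$ has polynomially bounded first and second derivatives on $Q$. In particular, $\theta_0$ and all logits vary by at most $\mathrm{poly}\cdot\delta$ over $Q$.

Define $\kappa\ge1$ by $\Phi(-\kappa)=16n/N$. Put

$$
\theta^\circ=[\theta_0(Z^\circ,s)]_\tau,\qquad t_i^\circ=\langle\theta^\circ,z_i^\circ\rangle,\qquad T=\langle\theta^\circ,m\rangle-\kappa\|\theta^\circ\| .
$$

The interval $[-\kappa-1,-\kappa]$ has standard normal mass at least $8n/N$. By (F3), more than $n$ members have $t_i^\circ\in[T-4L,T+1]$. Since all member logits are at least $\Lambda-O(\ln N)$, we obtain

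$$
e^{-T}\le\lambda\cdot\mathrm{poly},\qquad T-4L>3. \tag{A3}
$$

Let $j$ be the member with the smallest $t_j^\circ$. By (2), its residual is at least $\lambda/\mathrm{poly}$. Let $I$ consist of the first $n$ indices $i\ne j$, members or not, with $t_i^\circ\in[T-4L,T+1]$. The set $I$ is a function of $(Z^\circ,\theta^\circ,j)$.

Call the target *deep* if $\langle\theta^\circ,z_*\rangle\ge T+5\tau$ and $\|z_*\|\le\Delta+2\sqrt d$. The target is independent of $\theta^\circ$, and $\kappa\tau/L\to0$. Up to a negligible term, it fails to be deep with probability at most

$$
\Phi\big(-\kappa+O(\tau/L)\big)\le32n/N .
$$

Condition from now on on regularity and a deep target. This event depends only on $(s,Z^\circ,z_*)$ and has probability at least $1/2$. It remains to show that the views for $a=0$ and $a=1$ are indistinguishable.

**Step 2: a change of variables.** Round $e^{-T-1}$ and $e^{-t_i^\circ}$ down to powers of two, obtaining $\rho$ and $\rho_i$. Then $\rho_i\ge\rho$ for $i\in I$. Near $\theta^\circ$, a deep target satisfies

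$$
\|g(\theta,z_*)\|\le\rho\delta^4. \tag{A4}
$$

By (A3) and strong convexity, $\|\theta_1-\theta_0\|\le\mathrm{poly}\cdot\delta^4$ on $Q$. The derivative bounds of Step 1 also apply to $\theta_1$.

Fix $(s,Z^\circ,z_*)$. Write $g_i=g(\theta_a,z_i)$, and define on $Q$

$$
\Omega=\Psi_a(Z)=\Big(\theta_a,\ (z_i)_{i\notin I\cup\{j\}},\ (g_i/\rho_i)_{i\in I}\Big).
$$

This map preserves dimension and has polynomially bounded first and second derivatives.

To invert it, let $\theta$ denote the first block of $\Omega$. Stationarity gives

$$
g_j=N\lambda\theta-\sum_{i\notin I\cup\{j\}}s_ig(\theta,z_i)-\Big(\sum_{i\in I}s_ig_i+a\,g(\theta,z_*)\Big). \tag{A5}
$$

For $i\in I\cup\{j\}$, solve $t/(1+e^t)=\langle\theta,g_i\rangle$ for $t>2$, and set $z_i=(1+e^t)g_i$. The logarithmic derivative of $t/(1+e^t)$ is below $-1/3$ on this range. The solution is therefore unique, well conditioned and computable by bisection.

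Every member $i\in I$ has $\rho_i\le\lambda\cdot\mathrm{poly}$, while $r_j\ge\lambda/\mathrm{poly}$. It follows that the whole inverse is Lipschitz, with a polynomial constant, on a neighbourhood of $\Psi_a(Q)$ of inverse-polynomial radius.

The logarithms of the Gaussian density and of $|\det D\Psi_a|$ each vary by at most $\mathrm{poly}\cdot\delta$ on $Q$. Thus $\Psi_a(Z)$ is within negligible total variation distance of the uniform law on $\Psi_a(Q)$.

Let $U$ be the union of the grid cubes of side $\delta^2$ contained in $\Psi_0(Q)\cap\Psi_1(Q)$. Except with negligible probability, $Z$ is at distance at least $\delta^{3/2}$ from the boundary of $Q$. By the inverse function theorem, $\Psi_a(Q)$ then contains a ball of radius $\delta^{3/2}/\mathrm{poly}$ around $\Psi_a(Z)$. The two maps differ by at most $\mathrm{poly}\cdot\delta^4$, so both $\Psi_0(Z)$ and $\Psi_1(Z)$ lie in $U$.

Under either hypothesis, we may therefore take $\Omega$ to be uniform on $U$, at negligible cost. Under this common law, the digits of $\Omega$ beyond position $2\tau$ are uniform and independent of $(s,Z^\circ,z_*,[\Omega]_{2\tau})$. The bit $a$ now enters the view only through (A5).

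**Step 3: the group's membership remains unpredictable.** First reveal

$$
\zeta_0=\big(z_*,Z^\circ,\theta^\circ,j,s_{I^c},[\Omega]_{2\tau}\big).
$$

By Step 2, except with negligible probability, $\Omega$ is at distance at least $\delta^{5/2}$ from the faces of its grid cube. In the original experiment with $a=0$, we can then compute $\zeta_0$ from $(z_*,Z)$ and

$$
\big(\theta^\circ,\ j,\ [\theta_0]_{3\tau},\ s_{I^c}\big).
$$

For fixed $(z_*,Z)$, this tuple has at most $2^{O(d\tau)+N-1-n}$ possible values. Before the conditioning in Step 1, $s$ is uniform and independent of $(z_*,Z)$. That conditioning at most doubles probabilities. After a negligible change of law, the probability of guessing $s_I$ from $\zeta_0$ is therefore at most $2^{O(d\tau)-n}$.

For $i\in I$, let $\bar g_i$ be $g_i$ rounded down to the grid of spacing $\rho\delta^2$. Form $\zeta$ by adding to $\zeta_0$:

- the exact values of $\theta$ and $(z_i)_{i\notin I\cup\{j\}}$;
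- the vectors $(\bar g_i)_{i\in I}$;
- the sum $\sum_{i\in I}s_i\bar g_i$.

The first two items reveal only independent uniform digits. The sum has norm at most $\mathrm{poly}\cdot e^{4L}\rho$, so it takes $2^{O(d(L+\tau))}$ values. Since $\tau\le L$, the probability of guessing $s_I$ from $\zeta$ is at most $2^{O(dL)-n}$. This is at most $2^{-n/2}$ for large $K'$.

**Step 4: the target is a small shift.** Put $\beta=b+2\tau$ and $h=\rho\delta^22^{-\beta}$. Let $M$ have columns $\lfloor(g_i-\bar g_i)/h\rfloor$ for $i\in I$. It is a uniform matrix of $\beta$-bit integers, independent of $(s,\zeta)$.

The vector $v=\lfloor g(\theta,z_*)/h\rfloor$ is a function of $\zeta$. By (A4), $\|v\|_\infty\le2^{\beta-\tau}$.

Given $(\zeta,M,Ms_I+av)$, a polynomial-size circuit depending on $\zeta$ can compute all $g_i$ for $i\in I$ to within $\mathrm{poly}\cdot h$. By (A5), it can do the same for $g_j$ without knowing $a$. The inversion in Step 2 then gives $Z$ to within $\mathrm{poly}\cdot\delta^42^{-b}$.

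A Gaussian coordinate is this close to the grid $2^{-b}\mathbb Z$ with negligible probability. Hence the circuit reproduces the attacker's view $([Z]_b,[z_*]_b,[\theta_a]_b)$ up to negligible total variation distance.

Finally, $d\le n/\ln^2N$ in both cases. In case (a), $d\beta\le n/8$. In case (b), $n\ge N^\varepsilon$ and $d\beta\le3\tau n^2N^{-2\varepsilon}\le n^{2-\varepsilon}$. Lemma A3 therefore shows that the two views are indistinguishable. Removing the conditioning from Step 1 bounds the advantage by $32n/N$ plus a negligible term. ∎
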